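\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\fB}{\mathfrak B}
\newcommand{\ud}{u^\dagger}
\newcommand{\IR}{\texttt{IRMGL+}$\Psi$}

\title{On optimal convergence rates and converse results for graph Laplacian assisted iterative regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The method \IR{} of Bajpai, Mittal and Giri adds to each Landweber step a graph Laplacian term built from the current iterate. It is known to converge under the discrepancy principle, with no rate. We prove order-optimal rates for the unmodified method. We assume an injective linear forward operator, a solution of positive graph energy, a weakened form of the original parameter restriction, and a compatibility condition of some order $m$ between graph and operator. For an operator that smooths by order $q$, an adjoint or Tikhonov initializer, and $0<s<m$, the error is $O(\delta^{s/(s+q)})$ if and only if the solution has Besov smoothness $s$ in the scale of the operator. We verify compatibility of every order for periodic two-dimensional deblurring with power-type or Gaussian symbols, and of order one for the full Radon transform on the disk. In the latter case, under the parameter restriction, nonconstant bounded images of bounded variation are recovered with error $O(\sqrt\delta)$ in $O(1/\delta)$ steps. For normalized parameters, the constants are independent of the number of pixels as long as the smoothness and compatibility bounds are uniform and the graph energy stays away from zero.
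\end{abstract}

\section{Introduction}

We consider the linear ill-posed equation
\begin{equation}\label{eq:model}
Au=v,
\end{equation}
where $A:\cU\to\cV$ is a bounded operator between real Hilbert spaces and $\cU$ is a space of images, either digital or continuous. A solution $\ud$ is to be approximated from data $v^\delta$ with $\|v^\delta-v\|\le\delta$, where $\delta$ is known.

Graph Laplacians are attractive regularizers for this task because their weights can follow the edges of an image \cite{GO}. The variational method \texttt{graphLa+}$\Psi$ \cite{BEA} builds the graph from a preliminary reconstruction $\Psi(v^\delta)$. Bajpai, Mittal and Giri \cite{BMG} replaced the minimization by the explicit iteration \IR,
\begin{equation}\label{eq:iter}
u_{k+1}^\delta=u_k^\delta-\alpha_k A^*(Au_k^\delta-v^\delta)-\beta_k\Delta_{u_k^\delta}u_k^\delta,
\qquad u_0^\delta=\Psi(v^\delta).
\end{equation}
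Here $\Delta_u$ is the Laplacian of the graph induced by $u$, and $\alpha_k,\beta_k$ are the adaptive parameters recalled in \eqref{eq:steps}. The iteration is stopped by the discrepancy principle,
\begin{equation}\label{eq:dp}
k_\delta=\min\{k\ge0:\|Au_k^\delta-v^\delta\|\le\tau\delta\},\qquad\tau>1.
\end{equation}
The main theorem of \cite{BMG} concerns a fixed finite pixel graph. Under a restriction on the parameters and continuity of $\Psi$, it states that $u^\delta_{k_\delta}$ tends to a solution of \eqref{eq:model} as $\delta\to0$.

Later work treats heuristic and statistical stopping rules \cite{BG} and replaces the graph term by a denoiser \cite{BGJJ}. Aleotti et al.\ \cite{ABB} point out that the theory of \cite{BMG} depends on the discretization. For different, variational schemes with a priori rules, they prove convergence using estimates that are independent of the discretization. Gibali and Haltmeier \cite{GH} study Landweber iteration with prescribed summable perturbations as a regularization method. As far as we know, no convergence rate under a source condition has been established for \eqref{eq:iter}.

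Without the graph term much more is known. Landweber iteration with the discrepancy principle is order optimal \cite{EHN}, and adaptive step sizes with exact data are studied in \cite{NS}. The solutions on which spectral methods reach a given rate are characterized by spectral decay, and often by Besov spaces \cite{Neu,And,HW}. These results do not transfer to \eqref{eq:iter}. The graph term is nonlinear and need not lie in the range of $A^*$, so a single step can destroy a source condition. Example~\ref{ex:counter} shows that this really happens.

We identify a compatibility condition (Assumption~\ref{ass:comp}, of order $m$) that excludes this effect, and prove the following.
\begin{itemize}
\item The convergence theorem of \cite{BMG} holds for continuous as well as digital images, under a weaker parameter restriction (Assumption~\ref{ass:basic} and Theorem~\ref{thm:reg}).
\item Suppose also that $A$ is injective, the graph is compatible with $A$, and $\langle\Delta_{\ud}\ud,\ud\rangle>0$. Then the error and the stopping index are bounded by the best balance between an approximation error and a noise term (Theorem~\ref{thm:main}). For $m=1$ this needs no source condition. For $m\ge2$ it needs smoothness one of $\ud$ and $\Psi(v)$.
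\item Suppose further that $A$ smooths by order $q$, that $0<s<m$, and that $\Psi$ is Lipschitz with $\Psi(v)$ sufficiently smooth. Then the optimal rate $\delta^{s/(s+q)}$ holds exactly for solutions of Besov smoothness $s$ (Theorem~\ref{thm:holder}). For the adjoint and Tikhonov initializers no hypothesis on the smoothness of $\Psi(v)$ is needed (Corollary~\ref{cor:init}).
\item Compatibility holds with $m=1$ for the full Radon transform on the disk, and with every $m$ for periodic deblurring in two dimensions with power-type or Gaussian symbols (Propositions~\ref{prop:ct} and~\ref{prop:blur}).
\end{itemize}
The proofs rest on two observations. First, the rule of \cite{BMG} forces $\sum_k\beta_k$ to stay bounded as $\delta\to0$, although $\beta_k$ is defined by dividing by $\|\Delta_{u_k^\delta}u_k^\delta\|$. Second, a noise-free sequence that uses the step sizes of the noisy run stays close to that run and keeps the smoothness of $\ud$ and $\Psi(v)$. We therefore never have to estimate how the step sizes react to noise.

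Section~\ref{sec:prelim} introduces the graph and the smoothness scale. Section~\ref{sec:method} contains the analysis of the method. Section~\ref{sec:appl} treats tomography and deblurring and discusses the hypotheses, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Images and graphs}

Let $(S,\mu)$ be a probability space of pixels and let $\cU=L^2(S,\mu)$. Fix $\sigma>0$ and a symmetric measurable function $g:S\times S\to[0,\infty)$ with $\int g(a,b)\,d\mu(b)\le1$ for all $a$. An image $u$ induces the edge weights $g(a,b)e^{-|u(a)-u(b)|^2/\sigma}$. The graph term in \eqref{eq:iter} is then
\[
G(u)(a):=(\Delta_uu)(a)=\int_S g(a,b)\,\phi\bigl(u(a)-u(b)\bigr)\,d\mu(b),
\qquad \phi(t)=te^{-t^2/\sigma}.
\]

\begin{lemma}\label{lem:G}
For $u,w\in\cU$ we have $\|G(u)\|\le\sqrt\sigma$, $\|G(u)-G(w)\|\le2\|u-w\|$, and
\begin{equation}\label{eq:green}
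\langle G(w),u\rangle=\frac12\iint g(a,b)\,\phi\bigl(w(a)-w(b)\bigr)\bigl(u(a)-u(b)\bigr)\,d\mu(a)\,d\mu(b).
\end{equation}
\end{lemma}

\begin{proof}
We have $|\phi|\le\sqrt\sigma$ and $|\phi'|\le1$. The first bound follows. With $f=|u-w|$ we also get $|G(u)-G(w)|(a)\le f(a)+\int g(a,b)f(b)\,d\mu(b)$, and the integral operator has norm at most one by Schur's test. Identity \eqref{eq:green} holds because $g$ is symmetric and $\phi$ is odd.
\end{proof}

We call $\cE(u)=\langle G(u),u\rangle\ge0$ the \emph{graph energy}. It vanishes exactly when $u(a)=u(b)$ for almost every pair with $g(a,b)>0$. On a connected graph, every nonconstant image thus has positive energy.

\subsection{Smoothness of images}\label{sec:scale}

Put $T=A^*A$ and let $Q_\lambda$ be the spectral projection of $T$ for $(0,\lambda]$. In the rest of this subsection $A$ is injective. Fix a nondecreasing function $\theta:(0,\infty)\to(0,1]$ with $\theta(0+)=0$ and $\theta(2\lambda)\le D\theta(\lambda)$ for some $D\ge1$. Define
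\[
\Lambda=\theta(T)^{-1}\ge I,\qquad \cU_s=\mathcal D(\Lambda^s),\qquad \|u\|_s=\|\Lambda^su\|.
\]
In applications $\theta$ is chosen so that $\Lambda$ acts like one derivative. For an operator that smooths by order $q>0$ this means
\begin{equation}\label{eq:power}
\theta(\lambda)=\min\{1,\lambda\}^{1/(2q)},
\end{equation}
and then $\cU_s$ is the range of $T^{s/(2q)}$.

For an integer $m\ge1$ and $s,t>0$ we use the modulus of smoothness and the Besov norm
\[
\omega_m(t,u)=\|\min\{1,t\Lambda\}^mu\|,\qquad
|u|_s=\sup_{0<t\le1}t^{-s}\|\mathbf 1_{\{t\Lambda\ge1\}}u\|,
\]
and set $\fB_s=\{u:|u|_s<\infty\}$. The spectral theorem gives
\begin{equation}\label{eq:split}
\|Q_\lambda u\|\le\omega_m(\theta(\lambda),u),\qquad
\|(I-Q_\lambda)u\|\le\lambda^{-1/2}\|Au\|,
\end{equation}
as well as $\omega_m(t,u)\le t^s\|u\|_s$ for $0\le s\le m$. Summing over the spectral bands $2^i\le\Lambda<2^{i+1}$ yields two standard facts. The embeddings $\cU_s\subset\fB_s\subset\cU_{s'}$ are continuous for $0\le s'<s$. For $0<s<m$, the norm $|u|_s$ is equivalent to $\sup_{0<t\le1}t^{-s}\omega_m(t,u)$. The constants depend only on the indices.

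\section{Analysis of the graph Laplacian assisted iteration}\label{sec:method}

\subsection{The method}

Write $r_k=Au_k^\delta-v^\delta$ and $e_k=u_k^\delta-\ud$. Given positive constants $\eta_0,\eta_1,\nu_0,\nu_1,\nu_2$, the parameters of \cite{BMG} are
\begin{equation}\label{eq:steps}
\alpha_k=\min\Bigl\{\frac{\eta_0\|r_k\|^2}{\|A^*r_k\|^2},\eta_1\Bigr\},\qquad
\beta_k=\min\Bigl\{\frac{\nu_0\|r_k\|^2}{\|G(u_k^\delta)\|},\frac{\nu_1}{\|G(u_k^\delta)\|},\nu_2\Bigr\},
\end{equation}
with $\alpha_k=\eta_1$ if $A^*r_k=0$ and $\beta_k=0$ if $G(u_k^\delta)=0$. We take $A\ne0$. Then
\[
\eta:=\min\{\eta_0/\|A\|^2,\eta_1\}\le\alpha_k\le\eta_1 .
\]
For $\delta=0$ we denote the iterates by $u_k$ and put $k_\delta=\infty$. In particular $u_0=\Psi(v)$. The exact iteration is stationary once a residual vanishes. For all $\delta\ge0$ and $k<k_\delta$ we have $\|r_k\|\ge\tau\delta$, and hence $\|Ae_k\|\le2\|r_k\|$.

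\begin{assumption}\label{ass:basic}
There are a solution $\ud$ of \eqref{eq:model} and a number $\wp>\|u_0-\ud\|$ such that
\[
c:=\eta\Bigl(1-\frac1\tau-\frac{\eta_0}2\Bigr)-\nu_0\wp>0 .
\]
\end{assumption}

We call $v^\delta$ \emph{admissible} if $\|v^\delta-v\|\le\delta$ and $\|\Psi(v^\delta)-\ud\|\le\wp$. If $\Psi$ is continuous at $v$, the second requirement is automatic for small $\delta$. We put $\varepsilon_\delta=\|\Psi(v^\delta)-\Psi(v)\|$ and fix $\rho\ge\|\ud\|+\wp$.

\begin{remark}\label{rem:scaling}
In \cite{BMG} there are $n$ pixels, each with at most $N$ neighbours, and the norms are Euclidean. Take $\mu$ uniform, multiply $g$ by $n/N$, divide all norms by $\sqrt n$, and replace $(\nu_0,\nu_1,\nu_2)$ by $(\sqrt n\,\nu_0,\nu_1/\sqrt n,N\nu_2)$. This puts the problem in our setting without changing the iterates or the products $\nu_0\wp$ and $\nu_0\nu_1$. All statements on uniformity refer to these normalized quantities.

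The restriction in \cite{BMG} is $\eta-\eta_1/\tau-\nu_0(\wp+\nu_1)-\eta_0\eta_1>0$ with $\|u_0-\ud\|\le\wp$. Since $\eta\le\eta_1$, it implies Assumption~\ref{ass:basic} after a slight increase of $\wp$. Our assumption puts no upper bound on $\eta_1$ or $\nu_1$.
\end{remark}

The first lemma sharpens the monotonicity estimate of \cite{BMG}.

\begin{lemma}\label{lem:descent}
Let Assumption~\ref{ass:basic} hold. If $Az=v$ and $\|u_j^\delta-z\|\le\wp$, then
\[
\|u_{k+1}^\delta-z\|^2\le\|u_k^\delta-z\|^2-c\|r_k\|^2\qquad(j\le k<k_\delta).
\]
For admissible data, $\|e_k\|$ is therefore nonincreasing up to $k_\delta$, and
\begin{equation}\label{eq:sumres}
c\sum_{k\le j<k_\delta}\|r_j\|^2\le\|e_k\|^2\qquad(k\le k_\delta).
\end{equation}
In particular $k_\delta\le\wp^2/(c\tau^2\delta^2)$ when $\delta>0$.
\end{lemma}

\begin{proof}
Let $e=u_k^\delta-z$, and assume inductively that $\|e\|\le\wp$. We may suppose $r_k\ne0$. Then $\langle Ae,r_k\rangle\ge(1-1/\tau)\|r_k\|^2>0$, so $e\neq0$. Using $\alpha_k\|A^*r_k\|^2\le\eta_0\|r_k\|^2$, we find
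\[
\|e-\alpha_kA^*r_k\|^2\le\|e\|^2-2\alpha_k\Bigl(1-\frac1\tau-\frac{\eta_0}2\Bigr)\|r_k\|^2
\le\|e\|^2-2(c+\nu_0\wp)\|r_k\|^2 .
\]
Now use $\sqrt{x^2-2y}\le x-y/x$ and $\beta_k\|G(u_k^\delta)\|\le\nu_0\|r_k\|^2\le\nu_0\wp\|r_k\|^2/\|e\|$. This gives
\[
\|u_{k+1}^\delta-z\|\le\|e\|-c\|r_k\|^2/\|e\| .
\]
Multiplying by $\|u^\delta_{k+1}-z\|\le\|e\|$ proves the first claim. The others follow by summation.
\end{proof}

\subsection{Convergence for exact data}

\begin{theorem}\label{thm:exact}
Under Assumption~\ref{ass:basic}, the iterates $u_k$ converge in norm to a solution $\hat u$ of \eqref{eq:model}.
\end{theorem}

\begin{proof}
By \eqref{eq:sumres}, $r_k\to0$ and the vectors $p_k=\beta_kG(u_k)$ satisfy $\sum_k\|p_k\|<\infty$. The component of $e_k$ in $\ker A$ changes only through $p_k$, so it converges. Let $e_k'$ be the orthogonal component. For $\lambda\le1/\eta_1$, each $I-\alpha_iT$ is a contraction on the range of $Q_\lambda$. Hence, for $k\ge j$,
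\[
\|e_k'\|\le\|Q_\lambda e_j\|+\sum_{i\ge j}\|p_i\|+\lambda^{-1/2}\|r_k\| .
\]
Letting $k\to\infty$, then $\lambda\to0$, and then $j\to\infty$ shows that $e_k'\to0$.
\end{proof}

\subsection{Stability analysis}

Rates require stability estimates that hold up to the stopping index. They use the following link between the graph and the operator.

\begin{assumption}[compatibility of order $m$]\label{ass:comp}
The operator $A$ is injective, and there is $\kappa$ such that
\[
\|G(u)\|_j\le\kappa\,(1+\|u\|_1)^{j-1}(1+\|u\|_j)\qquad\text{for }j\in\{1,m\}\text{ and }u\in\cU_j .
\]
\end{assumption}

Compatibility of order $m$ includes that of order one. We call $\eta_1,\nu_0,\nu_2,\tau,c,\wp,\rho,\sigma,\theta,m,\kappa$ the \emph{structural data}. Constants $C$ may always depend on them. Throughout, $(1+\|u\|_1)^0$ means $1$, even if $u\notin\cU_1$.

The next lemma is an instance of nonlinear interpolation in the sense of Tartar \cite{Tar}.

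\begin{lemma}\label{lem:interp}
Under Assumption~\ref{ass:comp}, for $j\in\{1,m\}$, $t>0$ and $u\in\cU$,
\[
\omega_j(t,G(u))\le(2+\kappa)(1+\|u\|_1)^{j-1}\bigl(t^j+\omega_j(t,u)\bigr).
\]
\end{lemma}

\begin{proof}
Let $z=\mathbf 1_{\{t\Lambda\le1\}}u$. Both $\|u-z\|$ and $t^j\|z\|_j$ are at most $\omega_j(t,u)$, and $\|z\|_1\le\|u\|_1$. By Lemma~\ref{lem:G}, $\omega_j(t,G(u))\le2\|u-z\|+t^j\|G(z)\|_j$. Now apply the assumption to $z$.
\end{proof}

We now bound the total weight of the graph term. The point is that a small residual prevents $G(u_k^\delta)$ from being small.

\begin{lemma}\label{lem:weight}
Let Assumption~\ref{ass:basic} hold, let $A$ be injective, and let $\cE(\ud)\ge E_0>0$. Choose $\lambda_*>0$ with
\begin{equation}\label{eq:lstar}
\wp\,\|Q_{\lambda_*}G(\ud)\|\le E_0/4 .
\end{equation}
There is $K_0$, depending only on $\nu_0,\nu_2,c,\rho,\sigma,E_0,\lambda_*$, such that for all admissible data
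\begin{equation}\label{eq:weight}
\sum_{k\le j<k_\delta}\beta_j\le K_0\|e_k\|^2\qquad(k\le k_\delta).
\end{equation}
\end{lemma}

\begin{proof}
A number $\lambda_*$ exists because $Q_\lambda\to0$ strongly as $\lambda\to0$. Put
\[
r_*=\frac{E_0\sqrt{\lambda_*}}{8\sqrt\sigma},\qquad
M=\frac{8\sqrt\sigma\rho^2}{E_0},\qquad
\gamma=\frac{E_0^2e^{-M^2/\sigma}}{8\sigma\rho}.
\]
Let $j<k_\delta$ and $u=u_j^\delta$, and suppose that $\|r_j\|\le r_*$. Splitting $e_j$ at $\lambda_*$ gives
\[
\langle G(\ud),u\rangle\ge E_0-\wp\|Q_{\lambda_*}G(\ud)\|-2\sqrt\sigma\,\lambda_*^{-1/2}\|r_j\|\ge E_0/2 .
\]
Write $f(a,b)=u(a)-u(b)$ and let $\pi$ be the measure $g\,d\mu\,d\mu$, whose mass is at most one. Then
\[
\int f^2\,d\pi\le4\rho^2,\qquad \int f^2e^{-f^2/\sigma}\,d\pi=2\cE(u)\le2\rho\|G(u)\| .
\]
We use \eqref{eq:green}, with Cauchy--Schwarz on $\{|f|\le M\}$ and $|f|\le f^2/M$ elsewhere:
\[
\frac{E_0}2\le\frac{\sqrt\sigma}2\int|f|\,d\pi
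\le\frac{\sqrt\sigma}2\Bigl(2\rho e^{M^2/\sigma}\|G(u)\|\Bigr)^{1/2}+\frac{2\sqrt\sigma\rho^2}M .
\]
The last term equals $E_0/4$. Thus $\|G(u)\|\ge\gamma$ and $\beta_j\le\nu_0\|r_j\|^2/\gamma$.

If instead $\|r_j\|>r_*$, then $\beta_j\le\nu_2\|r_j\|^2/r_*^2$. By \eqref{eq:sumres}, the claim holds with $K_0=c^{-1}\max\{\nu_0/\gamma,\nu_2/r_*^2\}$.
\end{proof}

\begin{remark}\label{rem:lstar}
Under Assumption~\ref{ass:comp}, Lemma~\ref{lem:interp} and \eqref{eq:split} give
\[
\|Q_\lambda G(\ud)\|\le(2+\kappa)\bigl(\theta(\lambda)+\omega_1(\theta(\lambda),\ud)\bigr).
\]
So for any $s>0$, one can choose $\lambda_*$ in terms of the structural data, $E_0$, $s$ and a bound for $|\ud|_s$.
\end{remark}

Next we construct the comparison sequence. Since $\alpha_k$ may exceed $2/\|A\|^2$, the operator $I-\alpha_kT$ need not be a contraction. It is one on the range of $Q:=Q_{1/\eta_1}$, and the complementary component is automatically smooth. Fix admissible data, keep the numbers $\alpha_k,\beta_k$ produced by these data, and put $\Pi_k=Q\prod_{j<k}(I-\alpha_jT)$. Starting from $w_0=Qu_0$, define
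\begin{equation}\label{eq:shadow}
x_k=(I-Q)u_k^\delta+(Q-\Pi_k)\ud+w_k,\qquad
w_{k+1}=(I-\alpha_kT)w_k-\beta_kQG(x_k).
\end{equation}
As functions of $T$, we have $0\le Q-\Pi_k\le F_k:=\min\{1,\eta_1kT\}$. Finally, let
\[
W_1=\sum_{j<k_\delta}\beta_j,\qquad
W_m=\sum_{j<k_\delta}\beta_j(1+\|x_j\|_1)^{m-1}\ge W_1 ,
\]
where $W_m=\infty$ if $m\ge2$ and some $x_j\notin\cU_1$.

\begin{lemma}\label{lem:shadow}
Under Assumptions~\ref{ass:basic} and~\ref{ass:comp}, for admissible data, $k\le k_\delta$ and $t>0$,
\begin{align}
\|u_k^\delta-x_k\|&\le e^{2W_1}\bigl(\varepsilon_\delta+\delta\sqrt{\eta_1k}\bigr),\label{eq:s1}\\
\|x_k\|_1&\le Ce^{\kappa W_1}\bigl(1+\|u_0\|_1+\|F_k\ud\|_1\bigr),\label{eq:s2}\\
\omega_m(t,x_k)&\le Ce^{(2+\kappa)W_m}\bigl(t^m+\omega_m(t,u_0)+\omega_m(t,F_k\ud)\bigr).\label{eq:s3}
\end{align}
Each estimate is asserted when the quantities on its right side are finite. The constant $C$ depends only on the structural data.
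\end{lemma}

\begin{proof}
Let $\xi=v^\delta-v$. From \eqref{eq:shadow},
\[
Qx_{j+1}=Q\bigl[x_j-\alpha_jT(x_j-\ud)-\beta_jG(x_j)\bigr].
\]
Hence $y_j=u_j^\delta-x_j$, which lies in the range of $Q$, satisfies $\|y_0\|\le\varepsilon_\delta$ and
\[
y_{j+1}=(I-\alpha_jT)y_j+\alpha_jQA^*\xi-\beta_jQ\bigl(G(u_j^\delta)-G(x_j)\bigr).
\]
The same recursion without the last term, started at zero, has the solution $n_j=T^{-1}(Q-\Pi_j)A^*\xi$. By the spectral theorem,
\[
\|n_j\|\le\delta\sup_{\lambda>0}\lambda^{-1/2}\min\{1,\eta_1j\lambda\}=\delta\sqrt{\eta_1j}.
\]
For $j\le k$ put $Z_j=\|y_j-n_j\|+\delta\sqrt{\eta_1k}$. Then $\|y_j\|\le Z_j$, and Lemma~\ref{lem:G} gives $Z_{j+1}\le(1+2\beta_j)Z_j$. This proves \eqref{eq:s1}.

We prove the other two estimates together. Let $(\mathcal N,h,\kappa_j)$ denote either
\[
\bigl(\|\cdot\|_1,\ 1,\ \kappa\bigr)\quad\text{or}\quad
\bigl(\omega_m(t,\cdot),\ t^m,\ (2+\kappa)(1+\|x_j\|_1)^{m-1}\bigr).
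\]
In both cases $\mathcal N(G(x_j))\le\kappa_j(h+\mathcal N(x_j))$, by Assumption~\ref{ass:comp} or Lemma~\ref{lem:interp}. The operators $Q$ and $(I-\alpha_jT)Q$ do not increase $\mathcal N$. Since $\Lambda\le1/\theta(1/\eta_1)$ on the range of $I-Q$ and $\|u_j^\delta\|\le\rho$, we also have $\mathcal N((I-Q)u_j^\delta)\le C_0h$ with a structural constant $C_0$. For $j\le k$ it follows that
\[
h+\mathcal N(x_j)\le Y_j:=(1+C_0)h+\mathcal N(F_k\ud)+\mathcal N(w_j).
\]
By \eqref{eq:shadow}, $Y_{j+1}\le(1+\kappa_j\beta_j)Y_j$. Since $\mathcal N(w_0)\le\mathcal N(u_0)$, iteration yields \eqref{eq:s2} and \eqref{eq:s3}.
\end{proof}

\subsection{Convergence for noisy data}

We first record the regularization property, which needs neither injectivity nor compatibility. The case distinction in its proof is the usual one \cite{HNS,BMG}.

\begin{theorem}\label{thm:reg}
Let Assumption~\ref{ass:basic} hold and let $\Psi$ be continuous at $v$. Then $u^\delta_{k_\delta}\to\hat u$ as $\delta\to0$, where $\hat u$ is the solution from Theorem~\ref{thm:exact}.
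\end{theorem}

\begin{proof}
One step of \eqref{eq:iter} depends continuously on the iterate and the data. This is clear where the denominators in \eqref{eq:steps} are nonzero. Elsewhere it follows from $\alpha_k\le\eta_1$ and $\beta_k\le\nu_2$. Thus $u_k^\delta\to u_k$ for each fixed $k$.

Every sequence $\delta\to0$ has a subsequence along which $k_\delta$ is constant or tends to infinity. If $k_\delta=k$ is constant, then $Au_k=v$, so $u_k=\hat u$ and the claim follows. If $k_\delta\to\infty$, let $0<\epsilon\le\wp$ and choose $j$ with $\|u_j-\hat u\|<\epsilon$. Eventually $\|u_j^\delta-\hat u\|<\epsilon$ and $j\le k_\delta$. Lemma~\ref{lem:descent} with $z=\hat u$ then gives $\|u^\delta_{k_\delta}-\hat u\|<\epsilon$.
\end{proof}

The quantitative results are expressed through the approximation error
\[
\Omega(\lambda)=\theta(\lambda)^m+\omega_m(\theta(\lambda),\ud)+\omega_m(\theta(\lambda),u_0)+\varepsilon_\delta .
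\]
This function is nondecreasing and satisfies $\Omega(2\lambda)\le D^m\Omega(\lambda)$.

\begin{proposition}\label{prop:est}
Let Assumptions~\ref{ass:basic} and~\ref{ass:comp} hold, and consider admissible data for which $W_m\le W<\infty$. Then
\begin{equation}\label{eq:allk}
\|u_k^\delta-\ud\|\le C\bigl(\Omega(1/k)+\delta\sqrt k\bigr)\qquad(1\le k\le k_\delta),
\end{equation}
and, if $\delta>0$,
\begin{equation}\label{eq:oracle}
\|u_{k_\delta}^\delta-\ud\|+\delta\sqrt{k_\delta}\le C\inf_{0<\lambda\le1}\Bigl(\Omega(\lambda)+\frac\delta{\sqrt\lambda}\Bigr).
\end{equation}
The constant $C$ depends only on the structural data and $W$.
\end{proposition}

\begin{proof}
Write $e_k=(u_k^\delta-x_k)+x_k-\ud$. By \eqref{eq:split}, \eqref{eq:s1}, \eqref{eq:s3} and $F_k\le1$,
\begin{equation}\label{eq:tail}
\|Q_\lambda e_k\|\le C\bigl(\Omega(\lambda)+\delta\sqrt k\bigr)\qquad(\lambda>0,\ k\le k_\delta).
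\end{equation}
Let $k\ge1$ and $2k\le k_\delta$. For $k\le j<2k$ we have
\[
\|e_{2k}\|^2\le\|e_j\|^2\le\|Q_\lambda e_j\|^2+4\|r_j\|^2/\lambda .
\]
Averaging over $j$ and using \eqref{eq:sumres} gives
\[
\|e_{2k}\|^2\le C\bigl(\Omega(\lambda)+\delta\sqrt{2k}\bigr)^2+\frac4{c\lambda k}\|e_k\|^2 .
\]
Take $\lambda=8D^{2m}/(ck)$ and put $\Phi_k=\Omega(1/k)+\delta\sqrt k$. The doubling property gives $\Omega(\lambda)\le C\Omega(1/(2k))$ and $\Phi_k\le D^m\Phi_{2k}$. Therefore
\[
\frac{\|e_{2k}\|^2}{\Phi_{2k}^2}\le C+\frac12\,\frac{\|e_k\|^2}{\Phi_k^2}.
\]
Since $\|e_1\|/\Phi_1\le\wp\,\theta(1)^{-m}$, this proves \eqref{eq:allk} for powers of two. Monotonicity of $\|e_k\|$ and doubling extend it to all $k$.

Now fix $\lambda\in(0,1]$ and let $K=\lceil1/\lambda\rceil\le2/\lambda$. If $k_\delta<K$, then $\delta\sqrt{k_\delta}\le\delta\sqrt{2/\lambda}$ and
\[
\|e_{k_\delta}\|\le\|Q_\lambda e_{k_\delta}\|+(\tau+1)\delta/\sqrt\lambda ,
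\]
so \eqref{eq:tail} gives the required bound. If $k_\delta\ge K$, then $\|e_{k_\delta}\|\le\|e_K\|$, and \eqref{eq:sumres} gives $\delta^2k_\delta\le\delta^2K+\|e_K\|^2/c$. In this case we apply \eqref{eq:allk} with $k=K$.
\end{proof}

Combining this with the bound on the total weight gives our main estimate.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:basic} and~\ref{ass:comp} hold and let $\cE(\ud)\ge E_0>0$. If $m\ge2$, assume also that $\ud,u_0\in\cU_1$. Then \eqref{eq:allk} and \eqref{eq:oracle} hold for all admissible data. The constant depends only on the structural data, on $E_0$, on $\lambda_*$ from \eqref{eq:lstar}, and, if $m\ge2$, on a bound for $\|\ud\|_1+\|u_0\|_1$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:weight} gives $W_1\le K_0\wp^2$. If $m\ge2$, then \eqref{eq:s2} bounds $\|x_j\|_1$ uniformly in $j$, so $W_m\le CW_1$. Apply Proposition~\ref{prop:est}.
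\end{proof}

\begin{remark}\label{rem:cap}
The proofs of Lemmas~\ref{lem:descent} and~\ref{lem:shadow} and of Proposition~\ref{prop:est} remain valid for any nonnegative weights not exceeding those in \eqref{eq:steps}. Suppose the method is modified by switching off the graph term when $\sum_j\beta_j$ reaches a prescribed number. Then Theorem~\ref{thm:main} holds without the hypothesis on $\cE(\ud)$, and that number replaces $E_0$ and $\lambda_*$ in the constant.
\end{remark}

\subsection{H\"older rates and their converse}

For finitely smoothing operators we can determine exactly when a given rate occurs.

\begin{theorem}\label{thm:holder}
Let Assumptions~\ref{ass:basic} and~\ref{ass:comp} hold with $\theta$ from \eqref{eq:power}, let $\cE(\ud)\ge E_0>0$, and let $0<s<m$. Suppose that $\|\Psi(y)-\Psi(v)\|\le L\|y-v\|$ for $\|y-v\|\le1$, that $u_0\in\fB_s$, and that $u_0\in\cU_1$ if $s=1$. Then the following are equivalent:
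\begin{enumerate}
\item[(a)] $\ud\in\fB_s$;
\item[(b)] $\sup_{\|v^\delta-v\|\le\delta}\|u^\delta_{k_\delta}-\ud\|=O(\delta^{s/(s+q)})$ as $\delta\to0$;
\item[(c)] $\|u_k-\ud\|=O(k^{-s/(2q)})$ as $k\to\infty$.
\end{enumerate}
In that case, for all admissible data with $0<\delta\le1$,
\begin{equation}\label{eq:holder}
\|u^\delta_{k_\delta}-\ud\|\le C\delta^{s/(s+q)},\qquad k_\delta\le C\delta^{-2q/(s+q)} .
\end{equation}
The constant depends only on the structural data, $s$, $L$, $E_0$, and bounds for $|\ud|_s$ and $|u_0|_s$ (and for $\|u_0\|_1$ if $s=1$).
\end{theorem}

\begin{proof}
Throughout, $\delta\le1$. If $s<1$ we replace $m$ by $1$, and then $W_m$ is bounded by Lemma~\ref{lem:weight}. If $s\ge1$, then $m\ge2$ and $u_0\in\cU_1$, and we need the following step.

\emph{Step 1: if $s\ge1$ and $\ud\in\cU_{1-\epsilon}$ with $\epsilon=\min\{2q,1/m\}$, then $W_m$ is bounded uniformly over admissible data.}
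Both $\ud$ and $u_0$ lie in $\cU_{1/2}$. Apply Theorem~\ref{thm:main} with order one, for which $\Omega(\lambda)\le C(\lambda^{1/(4q)}+\delta)$. For $\delta>0$, the choice $\lambda=\delta^{4q/(2q+1)}$ in \eqref{eq:oracle} gives $k_\delta\le C\delta^{-4q/(2q+1)}$. Hence $\delta\sqrt k\le Ck^{-1/(4q)}$ for $1\le k\le k_\delta$, which is trivially true for $\delta=0$ as well. By \eqref{eq:allk} and \eqref{eq:weight},
\[
\sum_{k\le j<k_\delta}\beta_j\le Ck^{-1/(2q)} .
\]
For $k\ge1$ we also have $F_k\le C\min\{1,k\Lambda^{-2q}\}\le Ck^{\epsilon/(2q)}\Lambda^{-\epsilon}$. So \eqref{eq:s2} gives $\|x_k\|_1\le C(k+1)^{\epsilon/(2q)}$ for $0\le k\le k_\delta$. The indices $2^i\le j<2^{i+1}$ thus contribute at most $C2^{i((m-1)\epsilon-1)/(2q)}$ to $W_m$. These bounds are summable because $(m-1)\epsilon<1$.

\emph{Step 2: (a) implies (b), (c) and \eqref{eq:holder}.}
If $s\ge1$, then $\fB_s\subset\cU_{1-\epsilon}$. So $W_m$ is bounded in every case, and Proposition~\ref{prop:est} applies with $\Omega(\lambda)\le C(\lambda^{s/(2q)}+\delta)$. Taking $\lambda=\delta^{2q/(s+q)}$ gives \eqref{eq:holder}. This implies (b), since all data are admissible for small $\delta$. Taking $\delta=0$ in \eqref{eq:allk} gives (c).

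\emph{Step 3: (b) implies (c).}
The choice $v^\delta=v$ is allowed for every $\delta$ and produces the exact iterates. If an exact residual vanishes, the iterates equal $\ud$ from then on. Otherwise put $\delta=\|r_k\|/\tau$, which tends to zero as $k\to\infty$. Then $k_\delta\le k$, and (b) gives $\|e_k\|\le\|e_{k_\delta}\|\le C\|r_k\|^{s/(s+q)}$ for large $k$. By Lemma~\ref{lem:descent}, the numbers $d_k=\|e_k\|^2$ eventually satisfy $d_{k+1}\le d_k-c'd_k^{1+q/s}$ with $c'>0$. Convexity of $x\mapsto x^{-q/s}$ gives $d_{k+1}^{-q/s}\ge d_k^{-q/s}+c'q/s$, and (c) follows.

\emph{Step 4: (c) implies (a).}
Let $\delta=0$, so that $x_k=u_k$ by \eqref{eq:s1}. Suppose first that $W_m<\infty$, and write $\omega(t)=\omega_m(t,\ud)$. By \eqref{eq:s3} there is $C_1$ such that
\[
\omega(t)\le\|e_k\|+C_1\bigl(t^s+\omega_m(t,F_k\ud)\bigr)\qquad(0<t\le1,\ k\ge0).
\]
Let $t\le h\le1$. Where $h\Lambda\le1$ we have $\min\{1,t\Lambda\}=(t/h)\min\{1,h\Lambda\}$. Where $h\Lambda>1$ we have $F_k\le\eta_1kh^{2q}$. Therefore
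\[
\omega_m(t,F_k\ud)\le(t/h)^m\omega(h)+\eta_1kh^{2q}\omega(t).
\]
Choose $k=\lfloor h^{-2q}/(2C_1\eta_1)\rfloor$. The last term can then be absorbed, and (c) gives $\|e_k\|\le C(k+1)^{-s/(2q)}\le Ch^s$. We obtain
\[
\omega(t)\le C_2\bigl(h^s+(t/h)^m\omega(h)\bigr)\qquad(0<t\le h\le1).
\]
We conclude by the argument of Berens and Lorentz \cite{BL}. Choose $\zeta\in(0,1)$ with $C_2\zeta^{m-s}\le1/2$. The numbers $X_i=\zeta^{-is}\omega(\zeta^i)$ satisfy $X_{i+1}\le C_2\zeta^{-s}+X_i/2$, so they are bounded. As $\omega$ is nondecreasing, $\omega(t)=O(t^s)$, which is (a).

This settles the case $s<1$. If $s\ge1$, apply that case with some $s'\in(1-\epsilon,1)$ to get $\ud\in\fB_{s'}\subset\cU_{1-\epsilon}$. Step~1 then gives $W_m<\infty$, and the argument above applies.
\end{proof}

\begin{remark}[optimality]
The classical two-point argument (cf.\ \cite[Section 3.2]{EHN}) shows that no method has a better worst-case order on a $\fB_s$-neighbourhood of $\ud$. Suppose that for some $K>1$ the spectrum of $T$ meets $(\lambda/K,\lambda)$ for all small $\lambda$, as it does in the finitely smoothing continuous examples below. Take $\lambda=\delta^{2q/(s+q)}$, a unit vector $f$ in the spectral subspace of this interval, and $0<\epsilon\le1$. The images $\ud$ and $\ud+\epsilon\lambda^{s/(2q)}f$ are at distance $O(\epsilon)$ in $\fB_s$, and their data differ by at most $\delta$. Every method therefore has worst-case error at least $\frac\epsilon2\delta^{s/(s+q)}$ on one of them.
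\end{remark}

\section{Applications and discussion}\label{sec:appl}

\subsection{Initial reconstructors}

Four initializers are used in \cite{BMG}: the adjoint $A^*$ (Adj), Tikhonov regularization $(T+\lambda_0I)^{-1}A^*$ (Tik), filtered back projection (FBP), and FBP followed by the proximal map of total variation (TV). We keep their parameters fixed as $\delta\to0$, so all four are Lipschitz. For the first two, the hypotheses on $u_0$ can be dropped.

\begin{corollary}\label{cor:init}
Let Assumptions~\ref{ass:basic} and~\ref{ass:comp} hold with $\theta$ from \eqref{eq:power}, let $\cE(\ud)>0$, and let $\Psi$ be Adj or Tik. For every $0<s<m$, statements (a), (b) and (c) of Theorem~\ref{thm:holder} are equivalent and imply \eqref{eq:holder}.
\end{corollary}

\begin{proof}
Here $u_0=f(T)\ud$ with $|f(\lambda)|\le C\lambda$. Hence $\ud\in\cU_r$ implies $u_0\in\cU_{r+2q}$. Under (a) we may take $r=\max\{0,s-q\}$. Then $u_0\in\cU_s$, and the theorem applies.

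Step~3 of its proof did not use the smoothness of $u_0$, so it remains to show that (c) implies (a). Suppose that (c) holds and $\ud\in\cU_r$, starting with $r=0$. The theorem applies with $s'=\min\{s,r+2q\}$ and gives $\ud\in\fB_{s'}$. If $s'<s$, then $\ud\in\cU_{r+q}$ and we repeat the argument. After finitely many repetitions, $s'=s$.
\end{proof}

The spaces $\fB_s$ also characterize the H\"older rates of the classical Landweber iteration \cite{And,HW}. In the setting of the corollary, the graph term therefore neither lowers nor raises the H\"older order of convergence.

\subsection{X-ray computed tomography}

Let $S$ be the unit disk with normalized area measure, and let $g(a,b)=\mathbf 1_{\{|a-b|\le R\}}$ with $R>0$. Let $A$ be the full Radon transform. The data space is $L^2(\mathbb S^1\times(-1,1))$ with the usual weight $(1-y^2)^{-1/2}$ in the offset $y$, scaled so that $\|A\|=1$.

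Let $\mathcal P_n$ be the space of polynomials of degree at most $n$ that are orthogonal in $\cU$ to all polynomials of degree less than $n$. We use two classical facts about these Zernike spaces (see \cite[Chapter IV]{Nat} and \cite{Mon}): for $f\in\mathcal P_n$,
\begin{equation}\label{eq:zernike}
Tf=\frac{f}{n+1},\qquad f-\operatorname{div}\bigl((I-aa^\top)\nabla f\bigr)=(n+1)^2f .
\end{equation}

\begin{proposition}\label{prop:ct}
In this setting Assumption~\ref{ass:comp} holds with $m=1$ and with $q=1/2$ in \eqref{eq:power}. Moreover, $H^1(S)\subset\cU_1$ continuously.
\end{proposition}

\begin{proof}
By \eqref{eq:zernike}, $A$ is injective and $\Lambda=n+1$ on $\mathcal P_n$. Put $J(a)=(I-aa^\top)^{1/2}$. For polynomials $f$, integration by parts gives
\[
\|f\|_1^2=\int_S\bigl(f^2+|J\nabla f|^2\bigr)\,d\mu .
\]
There is no boundary term, since $(I-aa^\top)a=0$ for $|a|=1$. The identity extends to $H^1(S)$, because polynomials are dense there, $0\le J\le I$, and $\Lambda$ is closed.

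The bounds $|\phi'|\le1$ and $|\phi|\le\sqrt\sigma$ give
\begin{equation}\label{eq:pointwise}
|G(u)(a)-G(u)(a')|\le|u(a)-u(a')|+\sqrt\sigma\int|g(a,b)-g(a',b)|\,d\mu(b).
\end{equation}
The symmetric difference of the two disks of radius $R$ has area at most $4R|a-a'|$. So the last term is at most $\ell|a-a'|$, where $\ell=4R\sqrt\sigma/\pi$. If $u$ is a polynomial, $G(u)$ is therefore Lipschitz. Differentiating in the directions $J(a)e$ with $|e|\le1$ gives $|J\nabla G(u)|\le|J\nabla u|+\ell$ almost everywhere. Hence
\[
\|G(u)\|_1\le\sqrt\sigma+\ell+\|u\|_1 .
\]
This extends to all $u\in\cU_1$, since polynomials are dense in $\cU_1$, $G$ is continuous on $\cU$, and $\|\cdot\|_1$ is lower semicontinuous on $\cU$.
\end{proof}

\begin{corollary}
In this setting, let Assumption~\ref{ass:basic} hold, let $\ud$ be nonconstant, and let FBP use a fixed bounded, band-limited filter.
\begin{enumerate}
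\item[(i)] If $\ud\in B^s_{2,\infty}(S)$ with $0<s<1$ and $\Psi$ is Adj, Tik or FBP, then $\|u^\delta_{k_\delta}-\ud\|=O(\delta^{2s/(2s+1)})$.
\item[(ii)] If $\ud\in BV(S)\cap L^\infty(S)$ and $\Psi$ is Adj, Tik, FBP or TV, then
\[
\|u^\delta_{k_\delta}-\ud\|=O(\sqrt\delta),\qquad k_\delta=O(1/\delta).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For $z\in H^1(S)$ we have $\omega_1(t,u)\le\|u-z\|+t\|z\|_{H^1}$. Thus $B^s_{2,\infty}(S)=(L^2,H^1)_{s,\infty}\subset\fB_s$. If $u\in BV\cap L^\infty$, extend $u$ to the plane and mollify at scale $t$. The result $z$ satisfies $\|u-z\|^2\le Ct$ and $\|\nabla z\|^2\le\|\nabla z\|_{L^1}\|\nabla z\|_{L^\infty}\le C/t$, so $u\in\fB_{1/2}$.

FBP is an integral operator with a smooth kernel, so its output is bounded and lies in $H^1(S)$. The TV proximal map sends a bounded function into $BV\cap L^\infty$, because truncation increases neither term of its objective. Finally, $\cE(\ud)>0$ since the disk is connected. Apply Theorem~\ref{thm:holder} for FBP and TV, and Corollary~\ref{cor:init} for Adj and Tik.
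\end{proof}

\subsection{Image deblurring}

Let $S$ be the torus $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$ or its uniform $p\times p$ grid, with normalized Haar measure. Let $g(a,b)=g_0(a-b)$, where $g_0\ge0$ is even and $\int g_0\,d\mu\le1$. Frequencies $n$ range over $\mathbb Z^2$ on the torus and over $\mathbb Z^2\cap(-p/2,p/2]^2$ on the grid. In both cases $H^s$ is defined by the weight $\langle n\rangle^s=(1+|n|^2)^{s/2}$. Let $A$ be a convolution whose symbol $\hat A$ is of one of two types:
\begin{itemize}
\item[(P)] $|\hat A(n)|\asymp\langle n\rangle^{-q}$ with constants independent of $p$. We take $\theta$ from \eqref{eq:power}.
\item[(G)] $\hat A(n)=e^{-\varrho^2|n|^2/2}$ with $\varrho>0$. We take $\theta(\lambda)=(1+\log_+(1/\lambda))^{-1/2}$.
\end{itemize}
The symbol of $\Lambda$ is then comparable to $\langle n\rangle$. Hence $\cU_s=H^s$ with constants independent of $p$, and on the torus $\fB_s=B^s_{2,\infty}$.

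\begin{proposition}\label{prop:blur}
In both cases Assumption~\ref{ass:comp} holds for every $m$, with $\kappa$ independent of $g_0$ and $p$.
\end{proposition}

\begin{proof}
We have $G(u)=\int g_0(y)\,\phi\bigl(u-u(\cdot-y)\bigr)\,d\mu(y)$. By Minkowski's inequality it suffices to show, for integers $j\ge1$, that
\begin{equation}\label{eq:tame}
\|\phi(f)\|_{H^j}\le C(1+\|f\|_{H^1})^{j-1}\|f\|_{H^j}.
\end{equation}
On the torus this is a standard composition estimate of Gagliardo--Nirenberg type (cf.\ \cite{BM}), and we recall the argument. By density and lower semicontinuity we may assume that $f$ is smooth. We have $|\phi(f)|\le|f|$. Each derivative of order $j$ of $\phi(f)$ is a sum of terms $\phi^{(l)}(f)\prod_{i=1}^l\partial^{j_i}f$, where $\partial^{j_i}$ is a derivative of order $j_i\ge1$ and $\sum_i j_i=j$. The two-dimensional Sobolev embedding and interpolation give
\[
\|\partial^{j_i}f\|_{L^{2j/j_i}}\le C\|f\|_{H^{j_i+1-j_i/j}}\le C\|f\|_{H^1}^{1-j_i/j}\|f\|_{H^j}^{j_i/j}.
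\]
All derivatives of $\phi$ are bounded. By H\"older's inequality, each term has $L^2$ norm at most $C\|f\|_{H^1}^{l-1}\|f\|_{H^j}$. This proves \eqref{eq:tame} on the torus.

On the grid, the case $j=1$ follows from $|\phi'|\le1$, since the $H^1$ norm is uniformly equivalent to the norm defined by difference quotients. Let $j\ge2$. The restriction of $F\in H^j(\mathbb T^2)$ to the grid has Fourier coefficients $\sum_{l\in\mathbb Z^2}\hat F(n+pl)$, and
\[
\sum_{l\in\mathbb Z^2}\langle n\rangle^{2j}\langle n+pl\rangle^{-2j}\le C\qquad\text{for }n\in(-p/2,p/2]^2 .
\]
By Cauchy--Schwarz, restriction is bounded in $H^j$ uniformly in $p$. Given a grid function $f$, let $\tilde f$ be the real part of its trigonometric interpolant. The Sobolev norms of $\tilde f$ do not exceed those of $f$, and $\phi(f)$ is the restriction of $\phi(\tilde f)$. So \eqref{eq:tame} follows from the torus case.
\end{proof}

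\begin{corollary}
On the torus, let Assumption~\ref{ass:basic} hold, let $\cE(\ud)>0$, let $\Psi$ be Adj or Tik, and let $s>0$ be arbitrary.
\begin{enumerate}
\item[(i)] In case (P), the worst-case error at $k_\delta$ is $O(\delta^{s/(s+q)})$ if and only if $\ud\in B^s_{2,\infty}$.
\item[(ii)] In case (G), if $\ud\in H^s$, the error at $k_\delta$ is $O(|\log\delta|^{-s/2})$.
\end{enumerate}
On grids, both upper bounds hold for admissible data with constants independent of $p$, provided that the normalized parameters and $\wp$ are fixed, $c$ and $\cE(\ud)$ are bounded away from zero, and $|\ud|_s$ in (i), or $\|\ud\|_s$ in (ii), is bounded.
\end{corollary}

\begin{proof}
Part (i) is Corollary~\ref{cor:init} with $m>s$. For (ii), use Theorem~\ref{thm:main} with $m=\lceil s\rceil$. Then $\Omega(\lambda)\le C(\theta(\lambda)^s+\delta)$, and we take $\lambda=\delta$. Uniformity follows from the stated dependence of the constants, Remark~\ref{rem:lstar} and Proposition~\ref{prop:blur}.
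\end{proof}

\begin{remark}
The nonperiodic $p\times p$ graph of \cite{BMG} is covered with $m=1$. Let $g$ be the indicator of the pairs at distance at most $R$, and let $\mu$ be uniform. For adjacent pixels the integral in \eqref{eq:pointwise} is at most $2/p$. So the difference quotients of $G(u)$ exceed those of $u$ in absolute value by at most $2\sqrt\sigma$. Compatibility therefore holds uniformly in $p$ whenever $\|\cdot\|_1$ is uniformly equivalent to the discrete $H^1$ norm. This includes blurs of type (P) or (G) that are diagonal in the cosine basis.
\end{remark}

\subsection{The role of the hypotheses}

The energy stays bounded below under mesh refinement if the graph radius is a fixed fraction of the image width and the digital images are cell averages of one nonconstant image. Indeed, the discrete energies then converge to the positive continuous one. If the radius is a fixed number of pixels, the energies tend to zero. Our constants for the unmodified method are then not uniform in the mesh. On periodic grids the cap of Remark~\ref{rem:cap} restores uniformity.

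Source conditions cannot replace compatibility, even for two pixels.

\begin{example}\label{ex:counter}
Let $S=\{1,2\}$ with uniform measure and $g(1,2)=1$, so that $G(u)=\frac12\phi(u(1)-u(2))(1,-1)$. For small $\delta$ take
\[
A=\operatorname{diag}(1,\delta^2),\qquad \ud=(1,0),\qquad v^\delta=v,\qquad \Psi=(T+I)^{-1}A^* ,
\]
with $\cV=\cU$. Fix parameters satisfying Assumption~\ref{ass:basic} with $\wp=1/2$. Both $\ud$ and $u_0=(1/2,0)$ are eigenvectors of $T$ for the eigenvalue one. They thus satisfy every source condition uniformly in $\delta$, and $\cE(\ud)$ is a fixed positive number.

By Lemma~\ref{lem:descent}, $\|e_k\|^2\le1/8$, so $|u_k^\delta(1)-u_k^\delta(2)-1|\le1/\sqrt2$ for $k\le k_\delta$. Hence $\phi(u_k^\delta(1)-u_k^\delta(2))$ is bounded below by a positive constant, and $W_1$ is bounded uniformly in $\delta$. The second components $y_k=u_k^\delta(2)$ satisfy $y_{k+1}\ge(1-\eta_1\delta^4)y_k$, and $y_1>0$ does not depend on $\delta$. Since $1\le k_\delta=O(\delta^{-2})$, we get $\liminf_{\delta\to0}y_{k_\delta}\ge y_1$.

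Along this family the error does not tend to zero, whereas the infimum in \eqref{eq:oracle} does. So the dependence on $\kappa$ in Proposition~\ref{prop:est} and in \eqref{eq:holder} cannot be removed.
\end{example}

Some restriction on $\nu_0\wp$ is needed as well. On the same graph take $A=I$, $u_0=(1,-1)$ and $\ud=(1+\eta/\nu_0)(1,-1)$. If $\nu_1$ and $\nu_2$ are large, then $-\alpha_0r_0$ and $\beta_0G(u_0)$ both equal $(\eta^2/\nu_0)(1,-1)$. The exact iteration then never moves, although $\nu_0\|u_0-\ud\|$ is only $\eta$.

\section{Concluding remarks}\label{sec:concl}

For injective operators with a compatible graph, images of positive graph energy, and parameters satisfying Assumption~\ref{ass:basic}, we have turned the convergence theorem for \IR{} into an error estimate. For finitely smoothing operators and sufficiently smooth initial reconstructions, it gives the optimal H\"older rates below the order of compatibility, and the required smoothness of the solution is also necessary. The constants obtained through Lemma~\ref{lem:weight} are very large. For $m=1$, Proposition~\ref{prop:est} allows one to use the observed value of $\sum_k\beta_k$ instead.

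We have not obtained rates for noninjective operators, such as tomography with finitely many angles, or mesh-independent rates for the unmodified method with a fixed pixel radius. Compatibility of higher order for the Radon transform is also open.

\end{document}
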